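\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\St}{\mathrm{St}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ord}{ord}

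\title{Exact Interpolation on Polyhedra by ReLU Shear Flows\\ and an Arithmetic Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Affine vector fields and a single nonlinear field can steer any finite set of points exactly to prescribed targets. We ask how far beyond finite sets this exactness reaches for the divergence-free nonlinearity $\ReLU(x_2)e_1$, whose flow maps generate piecewise linear homeomorphisms with constant Jacobian determinant. In the plane we give a necessary and sufficient condition for such a homeomorphism to be interpolated on a compact polyhedron. The only obstruction is an invariant with values in the algebraic $K$-group $K_2(\R)$, which goes back to Greenberg. Interpolation is always possible on polygonal graphs, and it is possible on every compact set if the linear parts of the target have algebraic entries. We then construct, in every dimension $d\ge2$, a volume-preserving map with four linear pieces and a parameter $t>0$ that can be interpolated on a neighborhood of the origin if and only if $t$ is algebraic. For almost all primes $p$, the parameter $t=p/(p-1)$ requires at least $c\log p/\log\log p$ switches. Thus the number of switches is not bounded in terms of the number of pieces, even near the identity. These negative results also hold for networks of additive coupling layers with arbitrary piecewise linear coupling functions.
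\end{abstract}

\section{Introduction}

When a deep network is read as the flow of a control system, its expressive power becomes a matter of controllability. Two notions are commonly studied \cite{CLT,CLLS,DC}. The universal approximation property (UAP) asks that all points of a compact set be steered approximately to their targets. The universal interpolation property (UIP) asks that finitely many points be steered exactly. This paper concerns the exact steering of curves and regions.

Consider the system
\begin{equation}
 \dot x(t)=f_{\theta(t)}(x(t)),\qquad x(t)\in\R^d,
\end{equation}
where a piecewise constant control selects the field from the associated affine family $\F_{\rm ass}(f)$, consisting of $\pm f$ and all affine fields. Duan and Cai \cite{DC} proved the UAP for $f=\ReLU$. Cai and Duan \cite{CD} showed how to pass from approximation to exact interpolation, and obtained the UIP for the same family. They also found that the field $(\ReLU(x_2),\ReLU(x_1))$ fails the UAP, because it is divergence free and all the resulting flow maps have constant Jacobian determinant \cite[Example 2.7]{CD}. Cai and Tai \cite{CT} have since proved that, for globally Lipschitz $f$ and $d\ge2$, constant divergence is the only obstruction to the UAP.

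Less is known about exact steering of infinite sets, which is described in \cite{CD} as out of reach in general. Known obstructions use restrictions such as autonomy of the field \cite{LLZ} or the locally constant Jacobian determinant of a ReLU flow \cite{KC}. To isolate the question, one should take targets with the same regularity and the same conserved quantities as the flow maps. We do this for
\begin{equation}
 \rho(x)=\ReLU(x_2)\,e_1,
\end{equation}
the first component of the divergence-free example of Cai and Duan. The flow maps of $\F_{\rm ass}(\rho)$ are piecewise linear (PL) homeomorphisms with constant Jacobian determinant. They are composed of additive coupling layers, as in volume-preserving and symplectic networks \cite{DKB,JZZTK}. The family has the UIP with $O(N)$ switches for $N$ points. One might therefore expect every PL homeomorphism with constant positive Jacobian determinant to be a flow map on each compact set, at a cost governed by its number of pieces.

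We show that both expectations are false, and we determine what holds in the plane. Each vertex of a planar target carries an element of $K_2(\R)$, and these elements decide exactly on which polyhedra the target can be interpolated (Theorem~\ref{th:main}). In every dimension $d\ge2$ there is a four-piece target that is a flow map if and only if its parameter is algebraic. For rational parameters its cost is unbounded, with an explicit lower bound (Theorem~\ref{th:lower}).

The idea of attaching classes in $K_2$ to area-preserving PL homeomorphisms of the plane is due to Greenberg \cite{Gr}, who used compactly supported homeomorphisms to produce relations in $K_2$. We claim no novelty for the invariant, its additivity, or its reciprocity law, although we prove the forms that we need. To our knowledge, the new results are that it is the only obstruction to factorization into shears, the criterion on polyhedra, and the lower bound. For homogeneous maps with integer matrices, which form Thompson's group $T$, generation by $\SL_2(\mathbb Z)$ and one shear appears in Usnich \cite{Us}. Blanc \cite{Bl} proved a birational analogue. Our example shows that the corresponding PL statement over $\R$ fails.

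Section~\ref{sec:results} fixes notation and states the results. Section~\ref{sec:proofs} contains the proofs.

\section{Notations and results}\label{sec:results}

\subsection{Control family and hypothesis space}

Throughout, $d\ge2$. A PL map is continuous and has finitely many polyhedral pieces, on each of which it is affine. The target space $\T_d$ is the group of PL homeomorphisms of $\R^d$ whose pieces all have the same positive determinant. The hypothesis space $\Hc_d$ is the set of finite compositions of flow maps of fields in $\F_{\rm ass}(\rho)$.

\begin{definition}[Coupling layers and shears]
A \emph{coupling layer} is a map $x\mapsto x+m(x)$ for which there is a linear subspace $W\subset\R^d$ such that $m:\R^d\to W$ is PL and $m(x+w)=m(x)$ for $w\in W$. A \emph{shear} is a coupling layer of the form
\[
 x\mapsto x+w\ReLU(u\cdot x+b),\qquad u\cdot w=0 .
\]
\end{definition}

The flow maps of $\pm\rho$ are shears. Conversely, every nonaffine shear is conjugate to one of them by an orientation-preserving affine map. Affine conjugates of shears are shears, and the affine fields generate all orientation-preserving affine maps. Hence
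\begin{equation}\label{eq:H}
 \Hc_d=\{A\circ s_n\circ\cdots\circ s_1 \mid n\ge0,\ s_i\text{ shears},\ A\text{ affine},\ \det A>0\},
\end{equation}
which is a subgroup of $\T_d$. A control that uses $\pm\rho$ on $n$ time intervals gives a representation with $n$ shears. We say that $g$ can be \emph{interpolated on $X$} if some $h\in\Hc_d$ equals $g$ on $X$.

The UIP is elementary for this family. In generic coordinates, the $N$ inputs have distinct first coordinates, and so do the $N$ outputs. One layer uses the first coordinate to set the second coordinates to $1,\dots,N$. The next uses the second coordinate to correct the first. A third uses the first coordinate to correct all the others. This takes at most $3N$ shears.

\subsection{The charge of a vertex}

Let $E\subset\R$ be a field, and let $e_{ij}(u)$ denote the elementary matrices. The Steinberg group $\St(E)$ is a central extension of $\SL(E)=\bigcup_k\SL_k(E)$, generated by standard lifts $x_{ij}(u)$ of the $e_{ij}(u)$ that are additive in $u$. The kernel of $\St(E)\to\SL(E)$ is $K_2(E)$, which we write multiplicatively \cite{Mi}. The symbol $\{t,a\}\in K_2(E)$ is the commutator $\tilde\Delta\tilde D\tilde\Delta^{-1}\tilde D^{-1}$ of any lifts of
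\begin{equation}\label{eq:symbol}
 \Delta=\diag(t,t^{-1},1),\qquad D=\diag(a,1,a^{-1}).
\end{equation}
By Matsumoto's theorem, $K_2(E)$ is the abelian group generated by the symbols, subject to multiplicativity in each variable and $\{t,1-t\}=1$. Let $K^+\subset K_2(\R)$ be the subgroup generated by the symbols with $t,a>0$.

A \emph{transvection} is a matrix $T\in\SL_2(E)$ that fixes a line, its axis, pointwise. The identity is a transvection with every axis. Write $T=Be_{12}(u)B^{-1}$ with $B\in\SL_2(E)$, choose a lift $\tilde B$, and put
\begin{equation}\label{eq:lift}
 \tilde T=\tilde B\,x_{12}(u)\,\tilde B^{-1}.
\end{equation}
This \emph{canonical lift} does not depend on the choices; see Section~\ref{sec:lemmas}.

\begin{definition}[Charge]
Let $g\in\T_2$ and $x\in\R^2$. Let $A_0,A_1,\dots,A_m=A_0$ be the linear parts of $g$ met on one small counterclockwise turn around $x$. By continuity of $g$, each \emph{jump} $T_i=A_{i-1}^{-1}A_i$ is a transvection whose axis is parallel to the ray being crossed. The \emph{charge} of $g$ at $x$ is
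\begin{equation}\label{eq:charge}
 \kappa_x(g)=\tilde T_1\tilde T_2\cdots\tilde T_m\in K_2(\R).
\end{equation}
\end{definition}

The product lies in $K_2(\R)$ because $T_1\cdots T_m=I$. Being central, it does not depend on the starting ray. At a point inside a piece or inside an edge the charge is $1$, so only finitely many points have nontrivial charge. Composing $g$ on the left with an affine map does not change the jumps or the charges.

\subsection{Main results}

Our first result is a complete criterion in the plane. A compact polyhedron in $\R^2$ is a finite union of points, segments and triangles.

\begin{theorem}[Interpolation on planar polyhedra]\label{th:main}
Let $g\in\T_2$ and let $X\subset\R^2$ be a compact polyhedron. Then $g$ can be interpolated on $X$ if and only if both of the following hold:
\begin{enumerate}
\item[1)] $\kappa_x(g)=1$ for every $x\in\inte X$;
\item[2)] $\prod_{x\in Y}\kappa_x(g)=1$ for every bounded connected component $Y$ of $\R^2\setminus\inte X$.
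\end{enumerate}
\end{theorem}

In two broad situations these conditions are automatic.

\begin{corollary}\label{cor:positive}
Let $g\in\T_2$.
\begin{enumerate}
\item[1)] The map $g$ can be interpolated on every finite union of points and segments.
\item[2)] If all linear parts of $g$ have algebraic entries, then $g$ can be interpolated on every compact set.
\end{enumerate}
\end{corollary}

On the other hand, four pieces are enough to produce any positive symbol.

\begin{example}\label{ex:four}
For $t,a>0$, let $g_{t,a}:\R^2\to\R^2$ be defined by
\[
 (1,0)\mapsto(1,0),\quad (1,1)\mapsto(t,1),\quad (0,1)\mapsto(0,1/t),\quad (-a,-1)\mapsto(-at,-1),
\]
and by linearity on the four sectors between consecutive vectors. Then $g_{t,a}$ is an area-preserving element of $\T_2$, and $\kappa_0(g_{t,a})=\{t,a\}$.
\end{example}

Our second result uses this example in every dimension. Put $g_t=g_{t,2}\times\id_{\R^{d-2}}$. Let $n(t)$ be the least $n$ such that $g_t$ agrees, on some neighborhood of the origin, with a composition of invertible affine maps and $n$ coupling layers of $\R^d$. Put $n(t)=\infty$ if there is no such composition. By \eqref{eq:H}, a control that interpolates $g_t$ near the origin must switch on $\pm\rho$ at least $n(t)$ times.

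\begin{theorem}[Arithmetic lower bound]\label{th:lower}
Let $d\ge2$ and $t>0$.
\begin{enumerate}
\item[1)] If $t$ is algebraic, then $g_t\in\Hc_d$. If $t$ is transcendental, then $n(t)=\infty$.
\item[2)] For each integer $n$, only finitely many $t$ satisfy $n(t)\le n$.
\item[3)] Let $t=p/q$, where $p$ is an odd prime and $q$ is a positive integer not divisible by $p$. Then
\[
 n(t)\log\bigl(n(t)+1\bigr)\ge c\log\ord_p(2),
\]
where $\ord_p(2)$ is the multiplicative order of $2$ modulo $p$. In particular, for all $p$ in a set of primes of relative density one,
\[
 n(t)\ge c'\,\frac{\log p}{\log\log p}.
\]
The constants $c,c'>0$ are absolute.
\end{enumerate}
\end{theorem}

For instance, the maps $g_{p/(p-1)}$ are flow maps with four rational pieces, and they converge to the identity in the Lipschitz norm as $p\to\infty$. Nevertheless the number of switches they require tends to infinity.

\subsection{Discussion on the scope of the obstruction}

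The planar map $g_\pi$ shows where the passage from approximation to exact interpolation stops for this family. It is PL and preserves area. It is a locally uniform limit of the flow maps $g_t$ with $t$ rational. It can be interpolated on every polygonal graph. Yet it cannot be interpolated on any neighborhood of the origin, and enlarging the PL networks inside the coupling layers does not help.

The obstruction concerns exact equality on sets with interior. Padding with zeros removes it, since two coupling layers of $\R^{2d}$ realize $(x,0)\mapsto(x,g(x))\mapsto(0,g(x))$. Our arguments do not cover the two-component field of \cite[Example 2.7]{CD}, whose flow maps are not PL. We also do not know a complete criterion for $d\ge3$, or the true growth of $n(t)$ for rational $t$.

\section{Proofs of the Theorems}\label{sec:proofs}

\subsection{Proof strategy and overview}

Let $\G$ be the group of elements of $\Hc_2$ with determinant one. Let $\Pc$ be the group of positively homogeneous elements of $\T_2$ with determinant one. Let $\Sc\subset\Pc\cap\G$ be the subgroup generated by $\SL_2(\R)$ and the homogeneous shears. A homogeneous shear of the plane is the identity on one side of a line through $0$, and a transvection with that axis on the other side.

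For a PL map $g$, the \emph{tangent map} $g_x$ is the positively homogeneous map with $g(x+v)=g(x)+g_x(v)$ for small $v$. It satisfies $(g\circ h)_x=g_{h(x)}\circ h_x$. A homeomorphism is \emph{supported in} $U$ if it is the identity outside $U$. We repeatedly use the following observation about homeomorphisms:
\begin{equation}\label{eq:conj}
 \text{if $\gamma$ is supported in $U$ and $g=h$ on $U$, then } g\gamma g^{-1}=h\gamma h^{-1}.
\end{equation}

The main step is to identify $\Sc$ with the kernel of $\kappa_0$ on $\Pc$. To do so, we show that maps with a single break satisfy the defining relations of the rank-one Steinberg group, modulo shears. Next we pass from vertices to polyhedra, by splitting translations into maps of small support and by moving charges out of the way. Finally, valuations detect the charge in Example~\ref{ex:four}. A $p$-adic valuation forces the weights of an exact representation to generate a field of large degree, whereas a short representation can always be chosen over a field of small degree.

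\subsection{Useful lemmas}\label{sec:lemmas}

The rank-one Steinberg group $\St_2(\R)$ has generators $x_{12}(u),x_{21}(u)$, $u\in\R$. Its relations say that they are additive in $u$ and that, for $\{i,j\}=\{1,2\}$ and $r\neq0$,
\begin{equation}\label{eq:st2}
 w\,x_{ij}(u)\,w^{-1}=x_{ji}(-u/r^2),\qquad\text{where } w=x_{ij}(r)x_{ji}(-1/r)x_{ij}(r).
\end{equation}
It is a central extension of $\SL_2(\R)$ \cite{St}. It maps naturally to $\St(\R)$ and to the universal covering group $\widetilde{\SL}_2(\R)$. We use the following classical facts.

\begin{proposition}\label{prop:K}
\leavevmode
\begin{enumerate}
\item[1)] In $\St(E)$ and in $\St_2(\R)$, a lift of a diagonal matrix $\diag(d_1,d_2,\dots)$ conjugates $x_{ij}(u)$ to $x_{ij}(d_iu/d_j)$, and \eqref{eq:st2} holds \cite{Mi,St}.
\item[2)] Let $v$ be a discrete valuation of $E$ with residue field $k$. There is a homomorphism $K_2(E)\to k^\times$, the tame symbol, that sends $\{t,a\}$ to the class of $a^{-v(t)}$ whenever $v(a)=0$ \cite[\S11]{Mi}.
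\item[3)] If $E$ is a number field, then $K_2(E)$ is a torsion group \cite{Ga}. The group $K^+$ is torsion free \cite{BT}, \cite[\S III.6]{We}.
\item[4)] The map $\St_2(\R)\to\St(\R)$ takes the kernel of $\St_2(\R)\to\widetilde{\SL}_2(\R)$ isomorphically onto $K^+$. This is the decomposition $H_2(\SL_2(\R),\mathbb Z)\cong\mathbb Z\oplus K^+$; see \cite{SW} and \cite[\S6]{Su}.
\end{enumerate}
\end{proposition}

Formula \eqref{eq:lift} defines a canonical lift in both $\St(E)$ and $\St_2(\R)$. Indeed, for $T\neq I$, two choices of $B$ differ by an upper triangular matrix, and part 1) shows that they give the same lift. By \eqref{eq:st2}, the canonical lift of $e_{21}(u)$ is $x_{21}(u)$. By construction,
\begin{equation}\label{eq:rules}
 \widetilde{TT'}=\tilde T\tilde T'\ \text{ if $T,T'$ have a common axis},\qquad
 \widetilde{BTB^{-1}}=\tilde B\tilde T\tilde B^{-1}\ \text{ for }B\in\SL_2 .
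\end{equation}
For $g\in\Pc$, write $\hat\kappa(g)$ for the product \eqref{eq:charge} at $x=0$ computed in $\St_2(\R)$. If the linear parts of $g$ have entries in $E$, write $\kappa^E(g)$ for the product computed in $\St(E)$. Thus $\kappa^\R=\kappa_0$.

Let $\mathcal C=\{(r,\theta)\mid r>0,\ \theta\in\R\}$ be the universal cover of $\R^2\setminus\{0\}$. The group $\widetilde{\SL}_2(\R)$ is the group of lifts to $\mathcal C$ of the matrices in $\SL_2(\R)$. The image of $\tilde T$ in this group is the lift $\bar T$ that fixes the rays above the axis of $T$.

\begin{lemma}\label{lem:hom}
The maps $\hat\kappa$ and $\kappa^E$ are homomorphisms, and they are trivial on linear maps and on homogeneous shears. For $g\in\Pc$ we have $\kappa_0(g)\in K^+$, and $\kappa_0(g)=1$ implies $\hat\kappa(g)=1$.
\end{lemma}

\begin{proof}
Let $A_g(\theta)$ be the linear part of $g$ at angle $\theta\in\R$. Choose a piecewise constant lift $\tilde A_g(\theta)$ to the Steinberg group in question such that $\tilde A_g(\theta+)=\tilde A_g(\theta-)\tilde T$ at each jump $T$. Then $\tilde A_g(\theta+2\pi)$ is $\tilde A_g(\theta)$ times the charge of $g$.

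Let $\bar h:\R\to\R$ lift the action of $h$ on angles. The function $\tilde A_g(\bar h(\theta))\tilde A_h(\theta)$ lifts $A_{g\circ h}(\theta)$. Suppose that $h$ has jump $T$ at $\theta$ and $g$ has jump $T'$ at $\bar h(\theta)$, where either may be $I$. Then this function jumps by
\[
 \tilde A_h(\theta-)^{-1}\,\tilde T'\,\tilde A_h(\theta-)\cdot\tilde T .
\]
The two factors are canonical lifts of transvections whose axis has angle $\theta$. By \eqref{eq:rules}, their product is the canonical lift of the jump of $g\circ h$. Comparing the values at $\theta$ and $\theta+2\pi$, and using centrality, gives the homomorphism property. A linear map has no jumps. A homogeneous shear has jumps $T$ and $T^{-1}$, so its charge is $1$.

Now lift $g$ to a homeomorphism $\bar g$ of $\mathcal C$. On consecutive sectors it equals elements $\bar A_0,\dots,\bar A_m$ of $\widetilde{\SL}_2(\R)$, and continuity gives $\bar A_i=\bar A_{i-1}\bar T_i$. Both $\bar g$ and $\bar A_0$ commute with the deck transformations, so $\bar A_m=\bar A_0$ after a full turn. Thus $\hat\kappa(g)$ maps to $1$ in $\widetilde{\SL}_2(\R)$, and Proposition~\ref{prop:K}(4) gives the last two claims.
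\end{proof}

Applying the lemma to tangent maps, we obtain, for $g,h\in\T_2$ of determinant one,
\begin{equation}\label{eq:chain}
 \kappa_x(g\circ h)=\kappa_{h(x)}(g)\,\kappa_x(h).
\end{equation}
All charges lie in $K^+$, and all charges of elements of $\G$ are trivial.

The second lemma supplies area-preserving maps between sectors. Call a homeomorphism between sectors of $\mathcal C$ \emph{admissible} if finitely many rays cut its domain into sectors on each of which it equals an element of $\widetilde{\SL}_2(\R)$.

\begin{lemma}\label{lem:sector}
Let $\alpha<\beta$, $\alpha'<\beta'$ and $r,r'>0$. There is an admissible map from the sector over $[\alpha,\beta]$ onto the sector over $[\alpha',\beta']$ that sends $(1,\alpha)$ to $(r,\alpha')$ and $(1,\beta)$ to $(r',\beta')$.
\end{lemma}

\begin{proof}
In each sector, join the two marked points by a polygonal path with strictly increasing angle and at least one intermediate vertex. If the radii of the intermediate vertices are multiplied by $\lambda>0$, the area swept by the radius vector becomes $c_1\lambda+c_2\lambda^2$ with $c_1>0$ and $c_2\ge0$. So we can make both areas equal to $1$. Parametrize both paths by swept area, match equal parameters, and extend homogeneously. On an interval where both paths are affine, the resulting map is linear and takes a triangle with apex $0$ to a triangle of the same oriented area.
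\end{proof}

The third lemma splits a translation into maps of small support. This use of fragmentation follows a familiar pattern from the study of homeomorphism groups \cite{Ep}.

\begin{lemma}\label{lem:translation}
Let $R\subset\R^2$ be a compact rectangle with a side parallel to the unit vector $e$, and let $\delta>0$. For every sufficiently small $\tau>0$ there is $\gamma\in\G$ such that:
\begin{enumerate}
\item[1)] $\gamma(x)=x+\tau e$ on $R$, and $\gamma$ moves no point by more than $\delta$;
\item[2)] $\gamma$ is a product of elements of $\G$, each supported in a set of diameter less than $\delta$ inside the $\delta$-neighborhood of $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
After a rotation, $e=e_1$ and $R=I_1\times I_2$. For compactly supported PL functions $\lambda,\mu$ on $\R$, put
\[
 V_\lambda(x)=(x_1,\,x_2+\lambda(x_1)),\qquad U_\mu(x)=(x_1+\mu(x_2),\,x_2).
\]
Such functions are linear combinations of shifted ReLUs, so $V_\lambda,U_\mu\in\G$. Write $[a,b]=a^{-1}b^{-1}ab$. The commutator $[V_\lambda,U_\mu]$ fixes $x$ whenever
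\begin{equation}\label{eq:supp}
 \operatorname{dist}(x_1,\supp\lambda)>\|\mu\|_\infty\quad\text{or}\quad \operatorname{dist}(x_2,\supp\mu)>\|\lambda\|_\infty .
\end{equation}

Choose $\lambda=1$ near $I_1$ and $\mu(y)=-y$ near $I_2$, with supports within $\delta/10$ of these intervals. Let $\varepsilon=\sqrt\tau$ and $\gamma=[V_{\varepsilon\lambda},U_{\varepsilon\mu}]$. For small $\varepsilon$, direct substitution gives $\gamma(x)=x+\varepsilon^2e_1$ on $R$. All points move by $O(\varepsilon)$, so 1) holds.

Write $\lambda=\sum_i\lambda_i$ and $\mu=\sum_j\mu_j$ as finite sums of nonzero multiples of hat functions with supports of length less than $\delta/10$. The identities
\[
 [aa',b]=a'^{-1}[a,b]a'\,[a',b],\qquad [a,bb']=[a,b']\,b'^{-1}[a,b]b'
\]
express $\gamma$ as a product of conjugates of the maps $[V_{\varepsilon\lambda_i},U_{\varepsilon\mu_j}]$. The conjugating maps are words in the $V_{\varepsilon\lambda_i}$ and $U_{\varepsilon\mu_j}$ whose lengths do not depend on $\varepsilon$, so they move points by $O(\varepsilon)$. Together with \eqref{eq:supp}, this gives 2) for small $\varepsilon$.
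\end{proof}

\subsection{Proof for Example \ref{ex:four}}

Let $u=t-1$. Regard $\SL_2$ as the upper left block of $\SL_3$, and let $\Delta,D$ be as in \eqref{eq:symbol}. Starting at the ray through $(1,0)$, the linear parts of $g_{t,a}$ are
\[
 A_1=e_{12}(u),\quad A_2=\Delta e_{21}(u),\quad A_3=\Delta e_{21}(u/a),\quad A_4=e_{12}(au).
\]
They have determinant one, and the four image rays occur in counterclockwise order. Hence $g_{t,a}\in\Pc$. Since $A_4=DA_1D^{-1}$ and $A_3=DA_2D^{-1}$, the jumps are
\[
 T_1=e_{12}(u-au),\quad T_2=e_{12}(-u)\Delta e_{21}(u),\quad T_3=e_{21}(u/a-u),\quad T_4=DT_2^{-1}D^{-1}.
\]

Work in $\St(E)$, where $E\subset\R$ is any field containing $t$ and $a$. Choose the lift $\tilde\Delta$ so that $\tilde T_2=x_{12}(-u)\tilde\Delta x_{21}(u)$. The matrix $D$ normalizes $\SL_2(E)$. By \eqref{eq:lift} and Proposition~\ref{prop:K}(1), conjugation by $\tilde D$ therefore takes canonical lifts to canonical lifts. Thus
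\[
 \tilde T_4=\tilde D\tilde T_2^{-1}\tilde D^{-1}=x_{21}(-u/a)\,\tilde D\tilde\Delta^{-1}\tilde D^{-1}\,x_{12}(au).
\]
Multiplying the four lifts gives
\begin{equation}\label{eq:example}
 \kappa^E(g_{t,a})=x_{12}(-au)\,\tilde\Delta\tilde D\tilde\Delta^{-1}\tilde D^{-1}\,x_{12}(au)=\{t,a\}.
\end{equation}
The case $E=\R$ is the claim.\qed

\subsection{The homogeneous case}

\begin{proposition}\label{prop:cone}
The homomorphism $\kappa_0:\Pc\to K^+$ is surjective, and its kernel is $\Sc$.
\end{proposition}

We first establish two geometric properties of $\Sc$. All sectors and half-planes in this subsection are closed and based at $0$.

\begin{lemma}\label{lem:half}
Let $g\in\Pc$, and let $C$ be a sector such that both $C$ and $g(C)$ have angle at most $\pi$. Then $g$ agrees on $C$ with an element of $\Sc$.
\end{lemma}

\begin{proof}
Let $\theta_0<\dots<\theta_{m+1}$ be the angles of the boundary rays of $C$ and of the breaks of $g$ inside $C$. Let $H_k$ be the half-plane over $[\theta_k,\theta_k+\pi]$. By composing $g$ on the left with elements of $\Sc$, we arrange the following for $k=1,\dots,m+1$ in turn: $g$ is the identity over $[\theta_0,\theta_k]$, it maps the rest of $C$ into $H_k$, and it has no new breaks inside $C$.

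A linear map achieves this for $k=1$, because $g(C)$ has angle at most $\pi$. Suppose that it holds for some $k\le m$. The linear part over $[\theta_k,\theta_{k+1}]$ is then a transvection $T$ with axis $\partial H_k$. Compose $g$ with the shear that equals $T^{-1}$ on $H_k$ and the identity elsewhere. This shear fixes the sector over $[\theta_0,\theta_k]$, because $\theta_k-\theta_0\le\pi$. It is linear on the image of the rest of $C$, so no break is created. The new map is the identity up to $\theta_{k+1}$. It sends the remainder of $C$ into the sector over $[\theta_{k+1},\theta_k+\pi]$, which lies in $H_{k+1}$.
\end{proof}

\begin{lemma}\label{lem:normal}
Every $g\in\Pc$ can be written as $s\circ g'$, where $s\in\Sc$ and $g'$ is supported in a sector of angle less than $\pi$. Moreover, $\Sc$ is normal in $\Pc$.
\end{lemma}

\begin{proof}
For a half-plane $H$, the angles of $g(H)$ and $g(-H)$ add up to $2\pi$. Rotating $H$ continuously, we find one for which $g(H)$ is a half-plane. By Lemma~\ref{lem:half}, after composition with an element of $\Sc$ the map is the identity on $H$. Its first linear part in $-H$ is then a transvection with axis $\partial H$. One more shear, supported in $-H$, turns this part into the identity. This gives $g'$.

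It remains to show that the group $\Gamma=\{h\in\Sc\mid g'hg'^{-1}\in\Sc\}$ is all of $\Sc$. By Lemma~\ref{lem:half} and \eqref{eq:conj}, $\Gamma$ contains the homogeneous shears supported in $H$ whenever $g'(H)$ has angle at most $\pi$.

Choose two distinct lines through $0$ that meet the supporting sector of $g'$ only at $0$. The map $g'$ preserves both sides of each line. A transvection is the product of two shears supported on the two sides of its axis, so $\Gamma$ contains all transvections with these two axes. These generate $\SL_2(\R)$. Finally, for any half-plane $H$, at least one of $g'(H)$ and $g'(-H)$ has angle at most $\pi$. A homogeneous shear supported on one side is a linear map times a shear supported on the other. Hence $\Gamma$ contains all homogeneous shears.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cone}]
Surjectivity follows from Example~\ref{ex:four}, and $\Sc\subset\ker\kappa_0$ by Lemma~\ref{lem:hom}. Conversely, let $\kappa_0(g)=1$. By Lemma~\ref{lem:normal}, we may assume that $g$ is supported over an interval $J=[\alpha,\beta]$ of length less than $\pi$. By Lemma~\ref{lem:hom}, $\hat\kappa(g)=1$.

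\emph{(1) Maps with one break.} Let $\mathcal Q$ be the group of admissible homeomorphisms of $\mathcal C$ that are the identity for all sufficiently negative $\theta$. If $T$ is a transvection fixing the ray of angle $\theta$, let $b(\theta,T)\in\mathcal Q$ be the identity at angles at most $\theta$, and $\bar T$ at larger angles. Regard $g$ as an element of $\mathcal Q$ supported over $J$. If its breaks are $\theta_1<\dots<\theta_m$, with jumps $T_i$, then
\begin{equation}\label{eq:b}
 g=b(\theta_1,T_1)\circ\cdots\circ b(\theta_m,T_m).
\end{equation}
Indeed, both sides equal $\bar T_1\cdots\bar T_k$ on the sector following $\theta_k$.

\emph{(2) The Steinberg relations.} The map $s(\theta,T)=b(\theta,T)\,b(\theta+\pi,T)^{-1}$ equals $\bar T$ over $[\theta,\theta+\pi]$ and is the identity elsewhere. It is thus a single copy of a shear. Let $\mathcal N$ be the normal subgroup of $\mathcal Q$ generated by these maps. The class of $b(\theta,T)$ in $\mathcal Q/\mathcal N$ depends only on $T$; call it $[T]$.

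Clearly $[TT']=[T][T']$ when $T$ and $T'$ have a common axis. For arbitrary $T,T'$, choose their angles with $\theta<\theta'$. Then \eqref{eq:conj} gives
\[
 b(\theta,T)\,b(\theta',T')\,b(\theta,T)^{-1}=\bar T\,b(\theta',T')\,\bar T^{-1}=b(\theta'',TT'T^{-1}),
\]
where $\theta''$ is the image of $\theta'$ under $\bar T$. Hence $[T][T'][T]^{-1}=[TT'T^{-1}]$.

Applying the last identity three times shows that the classes $[e_{ij}(u)]$ satisfy \eqref{eq:st2}. So $x_{ij}(u)\mapsto[e_{ij}(u)]$ defines a homomorphism $\St_2(\R)\to\mathcal Q/\mathcal N$. By the same identity and \eqref{eq:lift}, it sends $\tilde T$ to $[T]$. By \eqref{eq:b}, it sends $\hat\kappa(g)=1$ to the class of $g$. Therefore $g\in\mathcal N$, and we can write
\[
 g=\prod_i q_i\,s(\vartheta_i,S_i)\,q_i^{-1},\qquad q_i\in\mathcal Q .
\]

\emph{(3) Return to the plane.} Let $C_i$ be the sector over $[\vartheta_i,\vartheta_i+\pi]$. The interval $J'=[\alpha-1,\beta+1]$ has length less than $2\pi$. Choose $M$ so that $J'$ and the angles of all the $q_i(C_i)$ lie in $(-M,M)$. By Lemma~\ref{lem:sector}, there is $q\in\mathcal Q$ that is the identity over $J$ and outside $[-M-1,M+1]$, and that maps the sector over $[-M,M]$ onto the sector over $J'$. Then
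\[
 g=qgq^{-1}=\prod_i (qq_i)\,s(\vartheta_i,S_i)\,(qq_i)^{-1}.
\]
Every factor is supported over $J'$, so this identity descends to $\Pc$. The restriction of $qq_i$ to $C_i$ descends to a map from a half-plane onto a sector of angle less than $2\pi$. By Lemma~\ref{lem:sector}, applied to the complementary sectors, it extends to some $p_i\in\Pc$. The $i$th factor is then the conjugate of a homogeneous shear by $p_i$. It lies in $\Sc$ by Lemma~\ref{lem:normal}, and so $g\in\Sc$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main} and Corollary \ref{cor:positive}}

The first lemma passes from single vertices to compact sets.

\begin{lemma}\label{lem:global}
Let $g\in\T_2$ have determinant one, and let $e$ be a unit vector that is not parallel to any unbounded edge across which $g$ breaks. Suppose that $\kappa_x(g)=1$ throughout a half-plane $H=\{x\mid x\cdot e\ge b\}$. Then $g$ can be interpolated on every compact set $X\subset H$.
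\end{lemma}

\begin{proof}
A disk containing $X$, translated far enough in the direction $e$, misses all the breaks of $g$. So there is $M>0$ such that $g$ is affine on $X+re$ for each $r\ge M$. Let $R\subset H$ be a rectangle with a side parallel to $e$ that contains $X+[0,M+1]e$.

Only finitely many points are charged, so some compact neighborhood of $R$ contains none. By Proposition~\ref{prop:cone}, $g$ agrees with an element of $\G$ near each point of this neighborhood. Take $\gamma$ from Lemma~\ref{lem:translation} with $\tau<1$ and with $\delta$ small enough. By the Lebesgue number lemma, $g$ then agrees with an element of $\G$ on the support of each factor of $\gamma$. By \eqref{eq:conj}, $g\gamma g^{-1}\in\G$.

Choose an integer $k$ with $k\tau\in[M,M+1]$. On $X$, the map $\gamma^k$ is the translation by $k\tau e$. Hence $g\circ\gamma^k$ agrees on $X$ with an affine map $A$ of determinant one. It follows that $g=(g\gamma g^{-1})^{-k}\circ A$ on $X$, and the right side belongs to $\G$.
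\end{proof}

The second lemma transfers a charge from one point to another.

\begin{lemma}\label{lem:dipole}
Let $B$ be a closed rhombus with opposite vertices $x,y$, and let $c\in K^+$. There is $h\in\T_2$, supported in $B$, with charge $c$ at $x$, charge $c^{-1}$ at $y$, and trivial charge elsewhere.
\end{lemma}

\begin{proof}
Assume that $x=0$, and let $C'$ be the open convex cone spanned by $\inte B$. By Proposition~\ref{prop:cone} and Lemma~\ref{lem:normal}, there is $p\in\Pc$ of charge $c$ supported in a closed sector $C$ of angle less than $\pi$. After conjugation by an element of $\SL_2(\R)$, we have $C\subset C'\cup\{0\}$.

Apply Lemma~\ref{lem:translation} to a unit vector $e\in C'$ and a small square $R$ centered at $0$. Points of $C\cap R$ are translated into $C'$, while $C\setminus R$ has positive distance from $\partial C'$. So $\gamma(C)\subset C'$ when $\delta$ is small. Put
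\[
 h_1=p\circ(\gamma p^{-1}\gamma^{-1})=(p\gamma p^{-1})\circ\gamma^{-1}.
\]
The first expression shows that $h_1$ is supported in $C'\cup\{0\}$. The second shows that it is supported in a small neighborhood of $0$. Thus $h_1$ is supported in $B$ if $R$ and $\delta$ are small enough. The map $\gamma p^{-1}\gamma^{-1}$ fixes $0$, and its only possibly nontrivial charge is $c^{-1}$, at $z=\gamma(0)\in\inte B$. By \eqref{eq:chain}, $h_1$ has charge $c$ at $x$, charge $c^{-1}$ at $z$, and trivial charge elsewhere.

In the same way, construct $h_2$ supported in $B$, with charge $c^{-1}$ at $y$ and charge $c$ at some $z'\in\inte B$. Apply Lemma~\ref{lem:translation} to a thin rectangle around the segment from $h_1(z)$ to $z'$, with $\tau$ dividing its length, and iterate. This gives $\gamma'\in\G$, supported in $\inte B$, with $\gamma'(h_1(z))=z'$. By \eqref{eq:chain}, the two interior charges cancel in $h=h_2\circ\gamma'\circ h_1$.
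\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
After composing on the left with a dilation, we may assume that $g$ has determinant one.

\emph{Necessity.} Both conditions are vacuous if $\inte X$ is empty. Otherwise, an interpolant $h$ belongs to $\G$. The map $k=h^{-1}\circ g$ is the identity on $X$, and by \eqref{eq:chain} it has the same charges as $g$. This proves 1).

Fix a polygonal subdivision for $k$, and choose one lift $\tilde A\in\St(\R)$ of each matrix $A$ that occurs as a linear part of $k$. When an edge is crossed from $A$ to $A'$, the canonical lift of the jump is $\tilde A^{-1}\tilde A'z$ for some $z\in K_2(\R)$. The opposite crossing gives $z^{-1}$, and $z=1$ if $A=A'$. The charge of a vertex is the product of the elements $z$ for the counterclockwise crossings around it. An edge with $A\neq A'$ avoids $\inte X$. If it meets a bounded component $Y$, it therefore lies in $Y$ and has two endpoints there. It is crossed in opposite directions at these endpoints. All contributions cancel, which proves 2).

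\emph{Sufficiency.} Let $[x,y]$ be a segment whose relative interior misses $X$ and the charged points of $g$. Since $X$ is a polyhedron, a sufficiently thin rhombus with diagonal $[x,y]$ meets these sets at most in $x$ and $y$. Replace $g$ by $g\circ h$, with $h$ from Lemma~\ref{lem:dipole}. This leaves $g|_X$ unchanged. By \eqref{eq:chain}, it multiplies the charge at $x$ by $c$ and the charge at $y$ by $c^{-1}$, and it changes no other charge. By subdividing, we can make the same transfer along any polygonal path that meets $X$ in finitely many points.

Any two points in one component of $\R^2\setminus\inte X$ are joined by such a path. Indeed, near a point $x\notin\inte X$, the complement of $X$ is a finite union of open sectors at $x$, together possibly with $x$ itself. Every nearby point outside $\inte X$ lies in the closure of one of these sectors, and can be joined to $x$ through it. So the classes of points that can be joined are relatively open, and each contains a whole component.

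Choose $e$ as in Lemma~\ref{lem:global}, and choose $b$ so that $H=\{x\mid x\cdot e\ge b\}$ contains $X$. In each bounded component of $\R^2\setminus\inte X$, transfer all charges to one point, where they cancel by 2). In the unbounded component, transfer all charges to a point outside $H$. By 1), no charge remains in $H$. We have changed $g$ only on a compact set, so the directions of its unbounded edges are the same. Lemma~\ref{lem:global} now gives the interpolant.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:positive}]
In case 1), the set has empty interior, so Theorem~\ref{th:main} imposes no condition. In case 2), all jumps lie in $\SL_2(E)$ for a number field $E\subset\R$. Each charge lies in the image of the torsion group $K_2(E)$, and also in the torsion-free group $K^+$. Hence all charges are trivial. Apply Theorem~\ref{th:main} to a square containing the given compact set.
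\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

We first reduce the problem to homogeneous shears of the plane.

\begin{lemma}\label{lem:reduce}
Let $g\in\Pc$. Suppose that $g\times\id$ agrees near $0\in\R^d$ with a composition of invertible affine maps and $n$ coupling layers. Then
\begin{equation}\label{eq:word}
 g=A\circ s_n\circ\cdots\circ s_1
\end{equation}
on $\R^2$, where $A\in\SL_2(\R)$ and each $s_i$ is a homogeneous shear, possibly the identity.
\end{lemma}

\begin{proof}
Call a map $k$ \emph{additive along} a subspace $L$ if $k(v+u)=k(v)+k(u)$ for all $v$ and all $u\in L$. Let $h_1,\dots,h_m$ be the factors. Put $\Phi_j=h_j\circ\cdots\circ h_1$, $\Phi_0=\id$, and $L=\{0\}\times\R^{d-2}$. Choose finitely many hyperplanes such that all the $\Phi_j$ are affine on each region that they cut out. Choose $x\in L$, close to $0$, such that each of these hyperplanes through $x$ contains $L$.

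Each tangent map $(\Phi_j)_x$ is then a homeomorphism that is additive along $L$. It takes $L$ linearly onto a subspace $L_j$ of codimension two, and $L_0=L_m=L$. The tangent map of $h_j$ at $\Phi_{j-1}(x)$ is $k_j=(\Phi_j)_x\circ(\Phi_{j-1})_x^{-1}$. It is additive along $L_{j-1}$, so it induces a homeomorphism of planes
\[
 \bar k_j:\R^d/L_{j-1}\to\R^d/L_j,\qquad\text{with}\quad \bar k_m\circ\cdots\circ\bar k_1=g .
\]

If $h_j$ is affine, then $\bar k_j$ is linear. If $h_j$ is a coupling layer with subspace $W$, then so is $k_j$. In particular, $k_j$ is additive along $W$ and its pieces have determinant one. When $W\subset L_{j-1}$, we have $L_j=L_{j-1}$ and $\bar k_j=\id$. Otherwise $k_j$ is additive along $L_{j-1}+W$, which has codimension at most one. It is then linear on each side of a hyperplane containing $L_{j-1}$. The two pieces have the same determinant and agree on $L_{j-1}$, so the two pieces of $\bar k_j$ also have the same determinant. Thus $\bar k_j$ is a homogeneous shear followed by a linear isomorphism.

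Identify the quotient planes with $\R^2$, and move all linear factors to the left by conjugating the shears. This gives \eqref{eq:word}, and $\det A=1$ because $g\in\Pc$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
(1) If $t$ is algebraic, then $\{t,2\}$ is a torsion element of $K^+$, so it is trivial by Proposition~\ref{prop:K}(3). By Example~\ref{ex:four} and Proposition~\ref{prop:cone}, $g_{t,2}\in\Sc$. Taking the product of each factor with the identity gives $g_t\in\Hc_d$.

Now let $t$ be transcendental, and suppose that $n(t)<\infty$. By Lemma~\ref{lem:reduce}, $g_{t,2}$ has a representation \eqref{eq:word}. Let $E\subset\R$ be the finitely generated field generated by $t$ and the matrix entries of the factors. By Lemma~\ref{lem:hom} and \eqref{eq:example},
\begin{equation}\label{eq:trivial}
 \{t,2\}=1\quad\text{in }K_2(E).
\end{equation}
Extend $t$ to a transcendence basis $t,y_1,\dots,y_r$ of $E$. The order of vanishing at $t=0$ is a discrete valuation of $\Q(y_1,\dots,y_r)(t)$. Since $E$ is a finite extension of this field, it has a discrete valuation $v$ that is trivial on $\Q$ and has $v(t)>0$. The residue field has characteristic zero, so the tame symbol $2^{-v(t)}$ is not $1$. This contradicts \eqref{eq:trivial}.

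(2) Parametrize the factors in \eqref{eq:word} by the entries of $A$ and by
\[
 s_i(v)=v+c_i\ReLU\bigl(\det(w_i,v)\bigr)\,w_i,\qquad (c_i,w_i)\in\R\times\R^2 .
\]
There are $3n+4$ parameters. Separate cases according to the signs of the ReLU arguments and the sector containing $v$. The identity \eqref{eq:word} for $g_{t,2}$ then becomes a formula ``for all $v\in\R^2$, $\Psi$''. Here $\Psi$ is a Boolean combination of sign conditions on integer polynomials of degree $O(n+1)$ in $v$, $t$ and the parameters. By Lemma~\ref{lem:reduce} and the Tarski--Seidenberg theorem, the set $\{t>0\mid n(t)\le n\}$ is semialgebraic. It is countable by (1), and hence finite.

(3) Fix $t=p/q$ and let $n=n(t)$. We have $n\ge1$, because $g_t$ is not linear. We use two standard degree bounds \cite[Chapters 13 and 14]{BPR}, neither of which depends on the number of polynomials or the size of their coefficients. Let $m\ge2$.
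\begin{itemize}
\item Eliminating one block of two quantified variables from a formula with rational polynomials of degree at most $m$ gives a formula with rational polynomials of degree $m^{O(1)}$.
\item A nonempty subset of $\R^k$ defined by sign conditions on rational polynomials of degree at most $m$ contains a point whose coordinates generate a number field of degree $m^{O(k)}$.
\end{itemize}
Apply them to the formula in (2), with $k=3n+4$. We obtain a representation \eqref{eq:word} over a number field $E\subset\R$ with
\[
 [E:\Q]\le(n+1)^{Cn},
\]
where $C$ is absolute. As before, \eqref{eq:trivial} holds for this field. Let $v$ be the normalized valuation at a prime of $E$ above $p$. Then $v(2)=0$, and $v(t)$ is the ramification index $\ell$, where $1\le\ell\le[E:\Q]$. The tame symbol gives $2^\ell\equiv1\pmod p$. Therefore
\[
 \ord_p(2)\le\ell\le(n+1)^{Cn},
\]
which is the first inequality.

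Finally, for $Z\ge1$, every odd prime with $\ord_p(2)\le Z$ divides $\prod_{1\le j\le Z}(2^j-1)\le2^{Z^2}$. There are at most $Z^2$ such primes. Hence all but at most $M^{2/3}$ of the odd primes $p\le M$ satisfy $\ord_p(2)>p^{1/3}$. These primes have relative density one. For them $n\log(n+1)\ge(\log p)/(3C)$, which implies the second inequality.
\end{proof}

\end{document}
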